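\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent{\bf Proof}\hspace*{1em}}{\hfill\rule{7pt}{7pt}\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Sensing with Optimal Block Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal has to be estimated from whichever $K$ of $N$ sensors remain active. We let each sensor report a block of $T$ linear measurements of an $MT$-dimensional signal, so that the sensing matrix is $MT\times NT$ with unit-norm columns. For all $M\le K\le N$, we determine exactly the best worst-case estimation error in the limit of large $T$. The optimal squared smallest singular value tends to $N/M$ times the least zero of the $(N-M)$th derivative of $x^{N-K}(1-x)^K$, and no block length does better. One sequence of matrices reaches this limit for every $K$ at once, and also reaches the optimal worst-case mean squared error. The construction needs very long blocks. For $M=2$, a classical finite design is exactly optimal, also for the condition number. For general $M$, we find the optimal worst-case condition number in the limit of many sensors, when a vanishing fraction of the signal dimensions may be dropped.
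\end{abstract}

\section{Introduction}
Suppose that $N\ge2$ sensors observe an $M$-dimensional signal, and that only $K$ of them report, because the others are asleep or have been destroyed. The measurements must be chosen before the active set is known. Achanta, Dasgupta and Xu \cite{ADX} asked for the measurements with the best worst-case performance for general $(M,N,K)$, and found them for $M=2$ and $K\le3$. In this paper we answer their question about the estimation error for all $(M,N,K)$, provided that the signal may be sensed in long blocks.

Stack $T$ snapshots of the signal into a vector $x\in\mathbb R^{MT}$. Sensor $i$ reports the $T$ numbers $A_i^*x$, where $A_i\in\mathbb R^{MT\times T}$ and $*$ denotes the (conjugate) transpose. We call $A=[A_1,\dots,A_N]$ a \emph{design} if all its columns have unit norm. Thus each sensor still makes one unit-norm measurement per snapshot, and $T=1$ is the model of \cite{ADX}. Equivalently, there are $NT$ scalar sensors which fail in groups of $T$.

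For $S\subseteq\{1,\dots,N\}$, let $A_S$ consist of the blocks $A_i$ with $i\in S$, and put
\[
B_S=A_SA_S^*=\sum_{i\in S}A_iA_i^*,\qquad B=AA^*.
\]
From $y=A_S^*x+z$, where $z$ is noise, the least squares estimate $\hat x=B_S^{-1}A_Sy$ satisfies the sharp inequality
\[
\|\hat x-x\|_2^2\le\frac{\|z\|_2^2}{\lambda_{\min}(B_S)}.
\]
If $z$ is white with unit variance, the mean squared error is $\tr B_S^{-1}$. So the design problem is to maximize the first, and to minimize the second, of the quantities
\[
\Lambda_K(A)=\min_{|S|=K}\lambda_{\min}(B_S),\qquad
\E_K(A)=\max_{|S|=K}\frac{\tr B_S^{-1}}{MT}.
\]
We also consider the condition number $\kappa(B_S)=\lambda_{\max}(B_S)/\lambda_{\min}(B_S)$ used in \cite{ADX}.

Let $\xi_{K,1}$ be the least zero of the $(N-M)$th derivative of $x^{N-K}(1-x)^K$. Our main result, contained in Theorems \ref{thm:bound} and \ref{thm:main}, is that for all $1\le M\le K\le N$,
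\begin{equation}
\lim_{T\to\infty}\max_A\Lambda_K(A)=\frac NM\,\xi_{K,1},\qquad
\lim_{T\to\infty}\min_A\E_K(A)=\frac{M(N-M+1)}{N(K-M+1)}.
\label{eq:main}
\end{equation}
The same matrices attain both limits for every $K$. We also determine the best condition number for $M=2$ (Theorem \ref{thm:plane}), and for any $M$ when $N\to\infty$ and a vanishing loss of signal dimension is allowed (Theorem \ref{thm:cond}). We do not solve the case $T=1$. For $M\ge2$, short blocks are much worse than (\ref{eq:main}) when $N$ is large (Theorem \ref{thm:short}).

For $T=1$, good designs are known as numerically erasure-robust frames \cite{FM,Wang}, and the optimum is known asymptotically when $M$ and $N/M$ tend to infinity with $K/N$ fixed \cite{CS}. Designs with $T>1$ have been studied as fusion frames. Bodmann \cite{Bod} found the worst-case optimal tight designs for one lost block, and for two when equi-isoclinic tight fusion frames exist. More losses are treated in \cite{KPCL}, with an estimator that is not adapted to the active set. Worst-case spectral constants of particular symmetric designs are computed in \cite{Young}, and lower bounds on low moments under random losses are given in \cite{HZG}. Random blocks do not reach (\ref{eq:main}) in general. By \cite{Wach}, a Haar-distributed tight design has $\Lambda_K$ asymptotically at most $(\sqrt{K(N-M)}-\sqrt{M(N-K)})^2/(MN)$, which vanishes at $K=M$.

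The polynomial behind (\ref{eq:main}) is familiar. For $T=1$ and $B$ scalar, it is the rescaled average characteristic polynomial of the $B_S$, as used in the method of interlacing families \cite{MSS}. Zeros of derivatives also describe the $\beta\to\infty$ limit of the eigenvalues of corners of random matrices \cite{GM}. Our construction imitates that limit with actual matrices, for all subsets $S$ simultaneously. Our converse combines a leave-one-out argument, like the one in \cite{Mou}, with a Krawtchouk test function, as in spectral bounds for codes \cite{FT}. The standard matrix inequalities that we quote by name are in \cite{HJ}.

\section{Derivation of the Bounds for Every $T$}
Let $e_m$ be the $m$th elementary symmetric polynomial in $N$ variables. For $0\le k\le N$ define
\[
p_k(x)=e_M(\underbrace{1-x,\dots,1-x}_{k},\underbrace{-x,\dots,-x}_{N-k})
=\sum_j\binom kj\binom{N-k}{M-j}(1-x)^j(-x)^{M-j}.
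\]
This is the Jacobi polynomial $P_M^{(k-M,N-k-M)}(1-2x)$, and it is a constant multiple of the $(N-M)$th derivative of $x^{N-k}(1-x)^k$. By Rolle's theorem its zeros $\xi_{k,1}\le\dots\le\xi_{k,M}$ lie in $[0,1]$. Their mean is $k/N$, because differentiation preserves the mean of the zeros. For $k\ge M$ we have $p_k(0)=\binom kM>0$, so the zeros are positive, and
\begin{equation}
\sum_{j=1}^M\frac1{\xi_{k,j}}=-\frac{p_k'(0)}{p_k(0)}=\frac{M(N-M+1)}{k-M+1}.
\label{eq:recip}
\end{equation}

In the next two lemmas the $A_i$ are arbitrary real $d\times T$ matrices, $M\le K<N$, and $L$ is a symmetric matrix with $B_S\succ L$ whenever $|S|=K$. We write
\[
H_S=B_S-L,\qquad H=B-L,\qquad Z_k=\sum_{|S|=k}H_S^{-1}\quad(k\ge K).
\]

\begin{lemma}
Let $K<k\le N$, let $U$ be symmetric, and let $V=U+cI$ with $c$ real. Then
\begin{equation}
\binom Nk\tr V^2+\binom N{k-1}\tr U^2+\tr(Z_kVLV)\le k\binom Nkc^2T+\tr(Z_{k-1}UHU).
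\label{eq:step}
\end{equation}
\end{lemma}

\begin{pf}
If $F\succ0$ has eigenvalues $\phi_a$, then in an eigenbasis of $F$,
\begin{equation}
\tr(F^{-1}VFV)=\frac12\sum_{a,b}V_{ab}^2\Big(\frac{\phi_a}{\phi_b}+\frac{\phi_b}{\phi_a}\Big)\ge\tr V^2.
\label{eq:trace}
\end{equation}
Next let $|S|=k$, $i\in S$ and $S'=S\setminus\{i\}$. For each column $a$ of $A_i$ and each vector $y$,
\[
2y^*Va-y^*H_Sy\le\big(2c\,y^*a-(y^*a)^2\big)+\big(2y^*Ua-y^*H_{S'}y\big)\le c^2+a^*UH_{S'}^{-1}Ua.
\]
The maximum of the left side over $y$ is $a^*VH_S^{-1}Va$. Summing over $a$, $i$ and $S$ gives
\[
\sum_{|S|=k}\tr(H_S^{-1}VB_SV)\le k\binom Nkc^2T+\sum_{|S'|=k-1}\tr\big(H_{S'}^{-1}U(B-B_{S'})U\big).
\]
Substitute $B_S=H_S+L$ and $B-B_{S'}=H-H_{S'}$, and apply (\ref{eq:trace}) on both sides.
\end{pf}

\begin{lemma}
Let $\theta_0^2=\xi_{K,1}/(1-\xi_{K,1})$, $\theta_0>0$. There is a nonconstant polynomial $\Psi$ with nonnegative coefficients, depending only on $(M,N,K)$, with the following property. If $L\succ0$ commutes with $B$, and $\theta=(\det L/\det H)^{1/(2d)}$, then
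\[
d\,\Psi(\theta)\le MT\,\Psi(\theta_0).
\]
\label{lem:det}
\end{lemma}

\begin{pf}
\emph{(Choice of coefficients)}\\
Since $e_M$ is homogeneous and affine in each variable, Euler's identity reads
\[
Mp_k=k(1-x)(p_k-p_{k-1})-(N-k)x(p_{k+1}-p_k),
\]
where the last term is absent for $k=N$. For $0<x<1$, multiply by $\pi_k=\binom Nk(\frac x{1-x})^k$. The right side then telescopes, so
\begin{equation}
k(1-x)\pi_k(p_k-p_{k-1})=M\sum_{j=k}^N\pi_jp_j.
\label{eq:kraw}
\end{equation}
Take $x$ to be the least zero of any of $p_K,\dots,p_N$. Then $0<x\le K/N<1$, all these polynomials are nonnegative at $x$, and $p_N(x)=\binom NM(1-x)^M>0$. By (\ref{eq:kraw}), $p_K(x)<\dots<p_N(x)$. Hence $p_K(x)=0$ and $x=\xi_{K,1}$. With all $p_k$ evaluated at this point, put
\[
c_k=\theta_0^k(p_k-p_{k-1})>0\quad(K<k\le N),\qquad
\Psi(y)=(1+y^2)\sum_{k>K}\binom Nk\Big(\sum_{j=K+1}^kc_jy^{k-j}\Big)^2.
\]
Multiplying (\ref{eq:kraw}) by $p_k-p_{k-1}$ and summing over $k>K$, we get
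\begin{equation}
\sum_{k>K}k\binom Nkc_k^2=\frac M{1-x}\sum_{k>K}\pi_kp_k^2=M\Psi(\theta_0).
\label{eq:energy}
\end{equation}

\emph{(Summation)}\\
Let $\Theta=(LH^{-1})^{1/2}$, $V_K=0$, and $V_k=\Theta V_{k-1}+c_kI$. These matrices are symmetric and commute with each other, with $L$ and with $H$. Apply (\ref{eq:step}) with $U=\Theta V_{k-1}$ and $V=V_k$, and sum over $k$. Since $UHU=V_{k-1}LV_{k-1}$, the terms containing the $Z_k$ cancel, except for $\tr(Z_NV_NLV_N)=\tr(\Theta^2V_N^2)$. By (\ref{eq:energy}), what remains is
\[
\tr\Psi(\Theta)=\sum_{k>K}\binom Nk\tr\big((I+\Theta^2)V_k^2\big)\le MT\,\Psi(\theta_0).
\]
Finally $\tr\Theta^m\ge d\theta^m$ for every $m\ge0$, by the arithmetic-geometric mean inequality.
\end{pf}

\begin{theorem}
Let $M\le K\le N$. For every $T$ and every design $A$,
\[
\Lambda_K(A)\le\frac NM\,\xi_{K,1},\qquad \E_K(A)\ge\frac{M(N-M+1)}{N(K-M+1)}.
\]
\label{thm:bound}
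\end{theorem}

\begin{pf}
The mean eigenvalue of $B$ is $N/M$, which settles $K=N$. Let $K<N$ and $0<\ell<\Lambda_K(A)$. Lemma \ref{lem:det} with $d=MT$ and $L=\ell I$ gives
\[
\frac{\ell}{N/M-\ell}\le\frac{\ell}{\det(B-\ell I)^{1/d}}\le\frac{\xi_{K,1}}{1-\xi_{K,1}}.
\]
So $\ell\le\frac NM\xi_{K,1}$.

For the second bound we may assume that $B_S$ is invertible whenever $|S|=K$. Let $a=\sqrt{M/N}$. Use (\ref{eq:step}) with $L=0$, $k=K+1$, $U=B^{-1/2}$ and $c=aM/(K+1-M)$. By Jensen's inequality, $\tr U^2\ge MTa^2$ and $\tr V^2\ge MT(a+c)^2$. Therefore
\[
\E_K(A)\ge\frac{\tr Z_K}{MT\binom NK}\ge a^2+\frac{N-K}{K+1}\Big((a+c)^2-\frac{K+1}Mc^2\Big)=a^2\,\frac{N-M+1}{K-M+1}.
\]
\end{pf}

\section{$M=2$, $T=2^{N-3}$}
In \cite{ADX}, a planar sensor corresponds to a point on a circle. With blocks, the circle can be replaced by a sphere large enough to hold a regular simplex. The resulting subspaces are due to Lemmens and Seidel \cite{LS}; see also \cite{FGI}. Theorem \ref{thm:bound} shows that they are optimal for every $K$.

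\begin{theorem}
Let $M=2$, $N\ge3$ and $T=2^{N-3}$. There is a design for which every $B_S$ with $|S|=K$ has the eigenvalues
\begin{equation}
\frac12\Big(K\pm\sqrt{K(N-K)/(N-1)}\Big),
\label{eq:plane}
\end{equation}
each $T$ times. For all $2\le K\le N$, it optimizes $\Lambda_K$, $\E_K$ and $\max_{|S|=K}\kappa(B_S)$ among designs of all block lengths.
\label{thm:plane}
\end{theorem}

\begin{pf}
Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Put $\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(N-2-j)}$ for $j\le N-2$, and $\Gamma_{N-1}=Z^{\otimes(N-2)}$. These symmetric matrices anticommute, so $\Gamma(u)=\sum_ju_j\Gamma_j$ has trace zero and square $\|u\|_2^2I$.

Let $u^{(1)},\dots,u^{(N)}\in\mathbb R^{N-1}$ be unit vectors with mutual inner products $-1/(N-1)$. Let the columns of $A_i$ be an orthonormal basis for the range of the projection $\frac12(I+\Gamma(u^{(i)}))$. Then $B_S=\frac12(KI+\Gamma(\sum_{i\in S}u^{(i)}))$, which gives (\ref{eq:plane}).

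Solving the quadratic equation $p_K=0$ shows that the numbers (\ref{eq:plane}) are $\frac N2\xi_{K,1}$ and $\frac N2\xi_{K,2}$. By (\ref{eq:recip}), both bounds of Theorem \ref{thm:bound} are attained. For any design, $B_S$ has mean eigenvalue $K/2$, so Kantorovich's inequality gives $\frac K2\E_K(A)\le(\kappa+1)^2/(4\kappa)$ with $\kappa=\max_S\kappa(B_S)$. Our design gives equality here and minimizes $\E_K$. Hence it minimizes $\kappa$.
\end{pf}

For example, when $K=3$ and $N=8$, the optimal $\Lambda_3$ rises from $0.382$ at $T=1$ \cite{ADX} to $0.768$ at $T=32$.

\section{Arbitrary $M$, $T$ is Large}
For general $M$ we have no finite design like the one above. Nevertheless, the bounds of Theorem \ref{thm:bound} cannot be improved for any $(M,N,K)$.

\begin{theorem}
Let $1\le M\le N$. There are designs $A^{(T)}$, one for each block length $T$, such that for every $K$ with $M\le K\le N$,
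\[
\lim_{T\to\infty}\Lambda_K(A^{(T)})=\frac NM\,\xi_{K,1},\qquad
\lim_{T\to\infty}\E_K(A^{(T)})=\frac{M(N-M+1)}{N(K-M+1)}.
\]
\label{thm:main}
\end{theorem}

\begin{pf}
We start from the identity matrix and deform it in many small steps, enlarging the blocks each time. The steps keep the diagonal blocks of the resolvent close to scalars. This makes a normalized determinant follow a linear differential equation, which drives it to a multiple of $e_M$. We obtain matrices for which almost all eigenvalues of every $B_S$ are near the desired values, and we then repair the remaining ones.

In Subsections A and B, the constant $C$ and the constants in $O(\cdot)$ depend only on $N$. In particular they do not depend on $T$. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{(Symmetric Systems and Their Defect)}
A \emph{system} is a complex positive definite matrix $G=(G_{ij})_{i,j=1}^N$ with $T\times T$ blocks. Direct sums of systems are taken block by block. We call $G$ \emph{symmetric} if for each transposition $\pi=(u\,v)$ there is a Hermitian unitary $T\times T$ matrix $t=t_{uv}=t_{vu}$ such that
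\[
tG_{ij}t=G_{\pi(i)\pi(j)}\quad\text{for all }i,j.
\]
Any system $G$ gives a symmetric system $\mathrm{Sym}(G)$ with blocks $\bigoplus_\sigma G_{\sigma(i)\sigma(j)}$, where $\sigma$ runs over all permutations of $\{1,\dots,N\}$. There $t$ exchanges the summands $\sigma$ and $\sigma\pi$.

For a $T\times T$ matrix $X$, let $\tau(X)=\frac1T\tr X$ and $\|X\|_\tau^2=\tau(X^*X)$. For $w$ in the cube $[1,2]^N$, put
\[
W=\mathrm{diag}(w)\otimes I_T,\qquad R=(G+W)^{-1},\qquad r_i=\tau(R_{ii}),\qquad f(w)=\det(G+W)^{1/T}.
\]
Note that $\|R\|\le1$, whatever the norm of $G$. The \emph{defect} of $G$ is
\[
\delta=\max_{w\in[1,2]^N}\max_i\|R_{ii}-r_iI\|_\tau\le1.
\]
We write $X\approx X'$ if $\|X-X'\|_\tau=O(\delta)$; for block matrices this is meant block by block. The relation is preserved under multiplication on either side by matrices of norm $O(1)$. We call $X$ \emph{nearly scalar} if $X\approx\tau(X)I$.

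\begin{lemma}
Let $G$ be symmetric, $u\ne v$ and $t=t_{uv}$. For all $w\in[1,2]^N$ and all $i$:
\begin{itemize}
\item[(a)] $R_{iu}R_{ui}$ is nearly scalar;
\item[(b)] $R_{iu}R_{uv}R_{vi}+R_{iv}R_{vu}R_{ui}$ is nearly scalar;
\item[(c)] $tR_{uv}\approx R_{vu}t$ and $R_{iu}tR_{vi}\approx R_{iv}tR_{ui}$.
\end{itemize}
\label{lem:scalar}
\end{lemma}

\begin{pf}
Let $R'$ be the resolvent at a point of the cube obtained from $w$ by adding $s$ to $w_j$. Using the resolvent identity twice, we get
\begin{equation}
R'_{ik}=R_{ik}-sR_{ij}(I-sR'_{jj})R_{jk}\approx R_{ik}-cR_{ij}R_{jk},\qquad c=s\big(1-s\,\tau(R'_{jj})\big).
\label{eq:shift}
\end{equation}
One of $s=\pm\frac12$ is always allowed, and then $|c|\ge\frac14$. Taking $k=i$ and $j=u$ proves (a), since $R_{ii}$ and $R'_{ii}$ are nearly scalar. Taking $j=v$ gives
\[
R'_{iu}R'_{ui}\approx R_{iu}R_{ui}-c\,(R_{iu}R_{uv}R_{vi}+R_{iv}R_{vu}R_{ui})+c^2R_{iv}(R_{vu}R_{uv})R_{vi}.
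\]
By (a), the left side and the first and last terms on the right are nearly scalar. This proves (b).

For (c), suppose first that $w_u=w_v$. Then $tR_{jk}t=R_{\pi(j)\pi(k)}$, so $tR_{uv}=R_{vu}t$. For $i\in\{u,v\}$, the second relation follows from this, because $R_{ii}$ is nearly scalar. For other $i$, its two sides equal $R_{iu}R_{ui}t$ and $tR_{iu}R_{ui}$, and (a) applies.

Every point of the cube is reached from a point with $w_u=w_v$ by changing $w_v$. By (\ref{eq:shift}) with $j=v$, we have $R'_{iv}\approx\alpha R_{iv}$ and $R'_{vi}\approx\alpha R_{vi}$ for all $i$, where $\alpha=1-cr_v=O(1)$. So the first relation persists, and
\[
R'_{iu}tR'_{vi}-R'_{iv}tR'_{ui}\approx\alpha(R_{iu}tR_{vi}-R_{iv}tR_{ui})-\alpha c\,R_{iv}(R_{vu}t-tR_{uv})R_{vi}\approx0.
\]
\end{pf}

Let $\bar f$ be the polynomial, affine in each variable, that agrees with $f$ at the vertices of the cube. For such polynomials, $\|\cdot\|$ denotes the largest absolute value at a vertex. We write $\partial_u=\partial/\partial w_u$.

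\begin{lemma}
On the cube, $f-\bar f=O(\delta)\|\bar f\|$. At the vertices, the same bound holds for $\partial_u(f-\bar f)$, and for $\partial_u\partial_v(f-\bar f)$ when $u\ne v$.
\label{lem:affine}
\end{lemma}

\begin{pf}
For all $u$ and $v$,
\begin{equation}
\partial_uf=fr_u,\qquad\partial_u\partial_vf=f\cdot\big(r_ur_v-\tau(R_{uv}R_{vu})\big).
\label{eq:deriv}
\end{equation}
Thus $f$ is increasing in each variable, $0<f\le\|\bar f\|$, and $\partial_u^2f=-f\|R_{uu}-r_uI\|_\tau^2$. Since $\|\partial_vR\|\le1$, both $\partial_u^2f$ and $\partial_v\partial_u^2f$ are $O(\delta)\|\bar f\|$. The first bound gives the claim for $\partial_uf$, and also for $f$ by interpolating in one variable at a time. The second shows that $\partial_u\partial_vf$ varies by $O(\delta)\|\bar f\|$ on each two-dimensional face in the directions $u,v$. Its mean over that face is $\partial_u\partial_v\bar f$.
\end{pf}

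\subsection{(One Step of the Construction)}
Let $G$ be symmetric, and let $\beta=2(N-2M)/\binom N2$. For an ordered pair $u\ne v$, let $Y$ be the Hermitian block matrix whose only nonzero blocks are
\[
Y_{uv}=\mathrm i\,t_{uv},\qquad Y_{vu}=-\mathrm i\,t_{uv},\qquad\text{where }\mathrm i=\sqrt{-1}.
\]
(Twisting by transpositions in this way is reminiscent of the Fomin--Kirillov algebra \cite{FK}, which we do not use.) Then $J=Y^2$ is the projection onto the blocks $u$ and $v$. Exchanging $u$ and $v$ changes the sign of $Y$. For a step size $h>0$ define
\[
g=\exp\big(hY+\tfrac12\beta h^2I\big),\qquad G^{uv}=gGg,\qquad G_+=\mathrm{Sym}\Big(\bigoplus_{u\ne v}G^{uv}\Big).
\]
Let $\delta_+$ and $f_+$ belong to the symmetric system $G_+$. Finally, let
\[
\D=\beta\Big(N-\sum_iw_i\partial_i\Big)+\binom N2^{-1}\sum_{u<v}\Big((w_u+w_v)(\partial_u+\partial_v)-(w_u+w_v)^2\partial_u\partial_v\Big).
\]

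\begin{lemma}
If $h$ is small enough, depending only on $N$, then
\[
\delta_+^2\le(1+Ch^2)\delta^2+Ch^3,\qquad
\|\bar f_+-\bar f-h^2\D\bar f\|\le Ch^2(\delta+h)\|\bar f\|.
\]
\label{lem:onestep}
\end{lemma}

\begin{pf}
Fix $w,u,v$ and put $b=w_u+w_v$. Since $YW+WY=bY$, we have
\[
G^{uv}+W=g(G+W+\Delta)g,\qquad\Delta=g^{-1}Wg^{-1}-W=-hbY+h^2(bJ-\beta W)+O(h^3).
\]
Hence the resolvent of $G^{uv}$ is $R^{uv}=R+hF_1+h^2F_2+O(h^3)$ in operator norm, where
\begin{align*}
F_1&=bRYR-YR-RY,\\
F_2&=(bR-I)\,YRY\,(bR-I)-bRJR+\tfrac12(JR+RJ)+\beta(RWR-R).
\end{align*}

\emph{(The defect)}\\
We have $(RYR)_{ii}=\mathrm i(R_{iu}tR_{vi}-R_{iv}tR_{ui})$. The only diagonal blocks of $YR+RY$ that can be nonzero are $\mathrm i(tR_{vu}-R_{uv}t)$ and $\mathrm i(R_{vu}t-tR_{uv})$. So $(F_1)_{ii}\approx0$ by Lemma \ref{lem:scalar}(c). Also $(YRY)_{uu}=tR_{vv}t\approx r_vI$ and $(YRY)_{uv}=-tR_{vu}t\approx-R_{uv}$, and likewise with $u,v$ exchanged. That is,
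\begin{equation}
YRY\approx(r_u+r_v)J-JRJ.
\label{eq:adj}
\end{equation}
After this substitution, $(F_2)_{ii}$ is a combination, with bounded coefficients, of the $i$th diagonal blocks of $I$, $R$, $RJR$, $RWR$ and $RJRJR$. By Lemma \ref{lem:scalar}(a) and (b), it is nearly scalar.

Let $D=R_{ii}-r_iI$, so that $\tau(D)=0$ and $\|D\|_\tau\le\delta$. Then
\[
\|R^{uv}_{ii}-r_iI\|_\tau^2=\|D\|_\tau^2+2h\,\tau\big(D(F_1)_{ii}\big)+h^2\Big(\|(F_1)_{ii}\|_\tau^2+2\tau\big(D(F_2)_{ii}\big)\Big)+O(h^3).
\]
The coefficient of $h^2$ is $O(\delta^2)$, because $D$ is orthogonal to the scalars. The terms of order $h$ cancel between $(u,v)$ and $(v,u)$. So the average over ordered pairs is at most $(1+Ch^2)\delta^2+Ch^3$.

The operation Sym further averages this quantity over simultaneous permutations of the index $i$ and the coordinates of $w$. Since $G$ is symmetric, these permutations leave the number $r_i(w)$ unchanged. Thus the $i$th diagonal block of the resolvent of $G_+$ is within the stated distance of the scalar $r_i(w)$. Its distance from its own normalized trace is no larger, which proves the first bound.

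\emph{(The determinant)}\\
Since $\tr Y=0$, the function $f^{uv}$ of $G^{uv}$ satisfies $\log f^{uv}=\log f+N\beta h^2+\frac1T\log\det(I+R\Delta)$. Expand this in $h$. The first-order term is odd in $Y$, the remainder is $O(h^3)$, and the coefficient of $h^2$ is
\[
\beta\Big(N-\sum_iw_ir_i\Big)+b(r_u+r_v)-\frac{b^2}{2T}\tr(RYRY).
\]
By (\ref{eq:adj}), $\frac1{2T}\tr(RYRY)=r_ur_v-\tau(R_{uv}R_{vu})+O(\delta)$. Now $\log f_+$ is the average of the $\log f^{uv}$ over ordered pairs and over permutations of $w$. The functions $f$ and $\D f$ are symmetric in $w$. So (\ref{eq:deriv}) gives
\[
\log f_+=\log f+h^2\,\frac{\D f}f+O\big(h^2(\delta+h)\big),\qquad\frac{\D f}f=O(1).
\]
Exponentiate, and use Lemma \ref{lem:affine} to replace $\D f$ by $\D\bar f$ at the vertices.
\end{pf}

\subsection{(The Limiting Eigenvalues)}
By the \emph{eigenvalue measure} of a Hermitian matrix we mean the measure with mass $1/T$ at each of its eigenvalues.

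\begin{lemma}
There are real $MT\times NT$ matrices $A^0$, one for each $T$, with $\|A^0\|^2\le N/M$ and with the following properties as $T\to\infty$. For each $i$, $\|A^0_i\|_F^2=(1+o(1))T$. For each $S$ with $|S|=k\ge M$, the eigenvalue measure of $B^0_S=A^0_S(A^0_S)^*$ converges weakly to the sum of unit masses at $\frac NM\xi_{k,1},\dots,\frac NM\xi_{k,M}$.
\label{lem:bulk}
\end{lemma}

\begin{pf}
The $(u,v)$ summand of $\D$ sends $1$ and $w_uw_v$ to $0$, and sends each of $w_u$ and $w_v$ to $w_u+w_v$. So $\D$ preserves the finite-dimensional space of polynomials that are affine in each variable. A monomial of $e_k$ contains exactly one of $w_u,w_v$ for $k(N-k)$ pairs. Hence $\D e_k=\mu_ke_k$, where
\[
\mu_k=\beta(N-k)+\frac{2k(N-k)}{\binom N2}=\frac2{\binom N2}\Big((N-M)^2-(k-M)^2\Big).
\]

Start from $G=I_N$ with $T=1$, for which $\delta=0$ and $f=\sum_ke_k$. Fix $s>0$, and perform $\lfloor s/h^2\rfloor$ steps. By Lemma \ref{lem:onestep}, $\delta^2\le Cse^{Cs}h$ throughout. Each step therefore multiplies $\bar f$ by $I+h^2\D$, with a relative error $O_s(h^{5/2})$. These errors add up to $O_s(h^{1/2})$. By Lemma \ref{lem:affine}, as $h\to0$ the final $f$ converges uniformly on the cube to $\sum_ke^{s\mu_k}e_k$.

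The largest $\mu_k$ occurs only at $k=M$. Let $s\to\infty$, with $h$ tending to zero fast enough. We obtain a sequence of matrices $X=(G+I)^{-1}$, with $0\prec X\prec I$, such that
\[
\det\big(I+X(W-I)\big)^{1/T}=\frac{f(w)}{f(1,\dots,1)}\longrightarrow\frac{e_M(w)}{\binom NM}\qquad(w\in[1,2]^N).
\]
Take $w_i=1+y$ for $i\in S$ and $w_i=1$ otherwise, where $|S|=k\ge1$ and $0\le y\le1$. For the principal submatrix $X_{SS}$ this gives
\[
\frac1T\log\det(I+yX_{SS})\longrightarrow\sum_{j=1}^M\log(1+y\xi_{k,j}).
\]
Expanding in $y$ determines all moments of positive order of any weak limit of the eigenvalue measures of $X_{SS}$. So these measures converge to the sum of unit masses at the nonzero $\xi_{k,j}$, plus a mass at $0$.

For $k=N$, all $M$ zeros equal $1$. Let the rows of $Q$ be an orthonormal system such that $Q^*Q$ projects onto the $MT$ top eigenvectors of $X$. Then $\|X-Q^*Q\|_F^2=o(T)$. By the Hoffman--Wielandt inequality, $Q_S^*Q_S$ has the same limiting measure as $X_{SS}$. For $k=1$ this gives $\frac1T\|Q_i\|_F^2\to\sum_j\xi_{1,j}=M/N$. For $k\ge M$, the $M$ positive zeros account for all the mass of the $MT\times MT$ matrix $Q_SQ_S^*$. So $\sqrt{N/M}\,Q$ has the required properties along our sequence.

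Replacing each entry $a+\mathrm ib$ by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$ makes the matrices real and doubles $T$, without changing the eigenvalue measures. For an arbitrary large $T$, choose a member of the sequence with block length $o(T)$, with its index tending slowly to infinity. Take a direct sum of as many copies as fit, and pad with zeros.
\end{pf}

\subsection{(Repairing the Exceptional Directions)}
Lemma \ref{lem:bulk} leaves $o(T)$ eigenvalues of each $B^0_S$ uncontrolled, and they may even vanish. Write $\sigma_{k,j}=(N\xi_{k,j}/M)^{1/2}$. Fix $0<\epsilon<\min_{k\ge M}\sigma_{k,1}$, and let $T\to\infty$.

\emph{(A lower bound independent of $T$)}\\
List the sets of size $M$ as $S_1,\dots,S_m$. For $j=1,\dots,m$ in turn, add to the current square submatrix $A_{S_j}$ the orthogonal factor of its polar decomposition, multiplied by $\epsilon3^{-j}$. This makes its singular values at least $\epsilon3^{-j}$, while all later changes have total norm at most $\epsilon3^{-j}/2$. So the resulting matrix $A^1$ satisfies
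\[
\|A^1-A^0\|\le\epsilon/2,\qquad B^1_S\succeq\gamma^2I\quad(|S|\ge M),\qquad\text{where }\gamma=\epsilon3^{-m}/2.
\]
Let $|S|=k\ge M$. By Weyl's inequality and Lemma \ref{lem:bulk}, only $o(T)$ eigenvalues of $B^1_S$ lie below $a_k=(\sigma_{k,1}-\epsilon)^2$, and
\begin{equation}
\tr(B^1_S)^{-1}\le T\sum_{j=1}^M(\sigma_{k,j}-\epsilon)^{-2}+o(T).
\label{eq:mse}
\end{equation}

\emph{(Amplification)}\\
Let $P$ project onto the span of all these exceptional eigenvectors, over all $S$ with $|S|\ge M$. Its rank is $o(T)$. Put $F=(I+N\gamma^{-2}P)^{1/2}$ and $A^2=FA^1$. Since $a_k\le N$,
\[
(B^1_S)^{-1}\preceq a_k^{-1}I+\gamma^{-2}P\preceq a_k^{-1}F^2.
\]
Hence $B^2_S=FB^1_SF\succeq a_kI$. Since $F\succeq I$, the bound (\ref{eq:mse}) holds for $B^2_S$ too. The cost in energy is negligible, because $\gamma$ does not depend on $T$. Indeed, for large $T$,
\[
\|A^2_i\|_F^2\le\|A^1_i\|_F^2+N\gamma^{-2}\|A^1\|^2\operatorname{rank}P\le(1+\epsilon)^2T.
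\]

\emph{(Unit-norm columns)}\\
Rescale each block to have squared Frobenius norm $T$. The scaling factors are at least $(1+\epsilon)^{-1}$. By the Schur--Horn theorem, every real symmetric matrix is orthogonally similar to one with constant diagonal. So we may multiply each block on the right by an orthogonal matrix to give all its columns unit norm. This changes no $B_S$. The resulting design satisfies, for all $K\ge M$,
\[
\Lambda_K\ge\frac{(\sigma_{K,1}-\epsilon)^2}{(1+\epsilon)^2},\qquad
\E_K\le\frac{(1+\epsilon)^2}M\sum_{j=1}^M(\sigma_{K,j}-\epsilon)^{-2}+o(1).
\]
Let $\epsilon\to0$ slowly with $T$. The theorem follows from (\ref{eq:recip}) and Theorem \ref{thm:bound}.
\end{pf}

By (\ref{eq:recip}), the limit of $\Lambda_K$ is at least $(K-M+1)/M^2$, however large $N$ is. When $K=M$ and $N=2M$, the limit is one minus the largest zero of the Legendre polynomial of degree $M$, which has order $M^{-2}$. In contrast, for $T=1$, $K=M$ and $N=2M-1$, Balan and Wang \cite{BW} conjectured exponential decay in $M$.

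\section{The Condition Number, $N$ is Large}
The amplification above creates a few large eigenvalues. To control the condition number, we drop the exceptional directions instead. For fixed $M\le K$, define
\[
\kappa^*(N)=\lim_{\eta\downarrow0}\ \inf_A\ \max_{|S|=K}\kappa(B_S).
\]
The infimum is over all $T$, all $d\ge(M-\eta)T$, and all real $d\times NT$ matrices $A$ with unit-norm columns.

\begin{theorem}
Let $z_1$ and $z_M$ be the least and greatest zeros of the Laguerre polynomial
\[
L_M^{(K-M)}(z)=\sum_{j=0}^M\binom Kj\frac{(-z)^{M-j}}{(M-j)!}.
\]
Then $\kappa^*(N)\le\xi_{K,M}/\xi_{K,1}$ for every $N\ge K$, and $\lim_{N\to\infty}\kappa^*(N)=z_M/z_1$.
\label{thm:cond}
\end{theorem}

\begin{pf}
As $N\to\infty$, $p_K(z/N)\to L_M^{(K-M)}(z)$ coefficientwise. So $\xi_{K,M}/\xi_{K,1}\to z_M/z_1$.

\emph{(Achievability)}\\
Take $A^0$ from Lemma \ref{lem:bulk} and fix a small $\epsilon>0$. Consider the eigenvectors of the $B^0_S$, $|S|=K$, with eigenvalues outside $[\frac NM\xi_{K,1}-\epsilon,\frac NM\xi_{K,M}+\epsilon]$. Project the columns of $A^0$ onto the orthogonal complement of all these eigenvectors. This loses $o(T)$ dimensions, and $o(T)$ of each $\|A^0_i\|_F^2$. Normalizing the columns as before rescales each block by $1+o(1)$. Now let $T\to\infty$ and then $\epsilon\to0$.

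\emph{(Lower bound)}\\
Suppose that $\kappa^*(N)<\kappa$ for infinitely many $N$. Fix $\kappa'>\kappa$ and $n>\kappa'K+M$. If $\kappa(B_S)\le\kappa$, then $\frac d{KT}\lambda_{\min}(B_S)\in[1/\kappa,1]$. Divide this range into finitely many intervals whose endpoints have ratio less than $\kappa'/\kappa$, and color each $S$ by its interval. By Ramsey's theorem, if $N$ is large then there are $n$ sensors all of whose $K$-subsets have the same color.

So for every $\eta>0$ there is a matrix with $n$ blocks and $d\ge(M-\eta)T$ rows, and a number $\lambda>0$, such that
\[
\lambda I\prec B_S\prec\kappa'\lambda I\qquad(|S|=K).
\]
From here on, $B$ and the $\xi_{K,j}$ refer to these $n$ sensors. Let $b=(\det B)^{1/d}$. As $\eta\to0$, Lemma \ref{lem:det} with $L=\lambda I$ gives
\[
\frac\lambda b\le\frac{\xi_{K,1}}{1-\xi_{K,1}}+o(1).
\]
Averaging over $S$ shows that $B\succeq(n/K)\lambda I$. Hence $L=B-\kappa'\lambda I$ satisfies $L\succeq(1-\kappa'K/n)B\succ0$. Also $B_{S'}\succ L$ whenever $|S'|=n-K$, and the least zero of $p_{n-K}$ is $1-\xi_{K,M}$. So Lemma \ref{lem:det}, with $n-K$ in place of $K$, gives
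\[
\Big(1-\frac{\kappa'K}n\Big)\frac b{\kappa'\lambda}\le\frac{1-\xi_{K,M}}{\xi_{K,M}}+o(1).
\]
Multiplying the two bounds and letting $\eta\to0$, we find $\kappa'\ge(1-\kappa'K/n)\,\xi_{K,M}/\xi_{K,1}$. Letting $n\to\infty$ and $\kappa'\downarrow\kappa$ gives $\kappa\ge z_M/z_1$.
\end{pf}

\section{$M\ge2$, $T$ is Small}
For fixed $M\ge2$ and $K$, the block length has to grow at least like $\log N$ to retain any fixed fraction of the optimal $\Lambda_K$.

\begin{theorem}
Let $2\le M\le K\le N$. Every design satisfies $\Lambda_K(A)\le72\,\frac KM\,(K/N)^{2/T}$.
\label{thm:short}
\end{theorem}

\begin{pf}
Let $\eta=3(K/N)^{1/T}$. Since $\Lambda_K\le K/M$, we may assume $\eta\le1$. Let $x$ be a standard Gaussian vector in $\mathbb R^{MT}$. \v Sid\'ak's inequality \cite{Sid} states that $\Pr(\max_j|y_j|\le\eta)\ge\prod_j\Pr(|y_j|\le\eta)$ for every centered Gaussian vector $y$. So $\|A_i^*x\|_2^2\le\eta^2T$ with probability at least $(2\eta/3)^T$.

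The component of $x$ orthogonal to the columns of $A_i$ is independent of $A_i^*x$, and lies in a space of dimension $m\ge MT/2$. The median of $\chi^2_m$ exceeds $m/4$. Hence, with probability at least $\frac12(2\eta/3)^T\ge K/N$, we have both $\|A_i^*x\|_2^2\le\eta^2T$ and $\|x\|_2^2\ge MT/8$. Some $x$ therefore has these properties for at least $K$ indices $i$, and so $\Lambda_K\le8K\eta^2/M$.
\end{pf}

\section{Conclusion and Future Work}
With long blocks, the best worst-case estimation error from $K$ of $N$ sensors is given exactly by the zeros of a Jacobi polynomial, for every $M\le K\le N$. The designer does not need to know $K$, and the error stays bounded as $N$ grows. For scalar sensors in the plane, neither statement holds \cite{ADX}.

Our construction multiplies the block length by $N(N-1)\,N!$ at every step, so it is far from practical. It would be useful to know the shortest block length that comes within a given factor of (\ref{eq:main}). We have not determined whether some finite $T$ always attains (\ref{eq:main}) exactly. Nor have we determined the optimal condition number for general $M$ when $N$ is finite or when no signal dimension may be dropped.

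\end{document}
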